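# Diversity is the price of adapting action sets to self-selecting users

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive interface decides which actions a user has, and the user decides which of them to take. Since users avoid the moves they perform badly, their trajectories can hide the traits that the interface needs to learn. We determine what this costs. The user is an MDP whose dynamics depend on a latent type, and she may make mistakes of total cost $C$ while she learns. We define the *diversity* $D(\delta)$ of a population. Bringing every user within $\Delta$ of her personal optimum costs $\sup_{\delta\ge\Delta}(\delta+C)D(\delta)$ relative to a static default, in addition to the usual cost of estimation. Our algorithm attains this up to dimension and logarithmic factors, and a matching worst-case lower bound holds for every population. For users with $d\ge2$ traits and $T$ episodes of $H$ steps, the minimax regret is
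$$\tilde\Theta\Big(\min\big\{T,\ \sqrt T+HT^{1-2/d}+C^{2/(d+2)}(HT)^{d/(d+2)}\big\}\Big).$$
In particular, leaving the controls to a rational user preserves $\sqrt T$ regret for up to four traits, and not for five.

## 1 Introduction

Game controllers, teleoperation consoles and assistive devices serve people of very different abilities. Ramamoorthy, Mahmud, Rosman and Kohli [1] proposed to personalise such systems through *action sets*. The system selects the available moves, and the user, who knows her own skill, solves the task with them. They asked for three properties:

- *Safety:* adaptation should not do worse than a static default.
- *Efficiency:* each user should reach her own optimum.
- *Speed:* this should take few episodes.

Their experiments suggested that the diversity of the population is the decisive quantity.

Their analysis assumes that a wrong type is contradicted by transitions on the paths the user actually follows. Self-selection makes this assumption fail. An unskilled user who is offered a difficult move does not attempt it, so no transition shows her lack of skill (Appendix A.1). The only evidence is that she declined. This evidence is weak if the relevant choice arises rarely, and unreliable if she is still learning.

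Our aim is to settle the trade-off between the three properties with no identifiability assumption. We give a definition of diversity and an algorithm whose safety and speed are governed by it (Theorem 1). We show that this dependence cannot be improved for any population (Theorem 2). We then compute the worst-case diversity of a population with $d$ traits (Theorem 3). All results allow the user to learn, a direction left open in [1].

### 1.1 Related work

The closest work is by Zhao, Zhu, Jiao and Jordan [2]. They study one-step cooperative games in which an informed follower responds exactly optimally. For rewards linear in $d$ parameters they prove regret bounds $\Omega(T^{(d-4)/(d-2)})$ and $O(T^{(d+1)/(d+2)})$. Their lower bound, related to ReLU bandits [3], lets the follower fall back on a sure payoff, and we borrow this device. Their covering upper bound ignores the follower's choices, and applied to the tasks of Section 4 it gives $T^{(d+1)/(d+2)}$. We obtain the exact exponent for these multi-step tasks, for instance $1/2$ in place of $5/6$ when $d=4$.

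If the learner holds the controls, dynamics linear in $d$ parameters admit regret $\tilde O(d\sqrt T)$ with no polynomial dependence on $H$ [4]. Bayesian policy reuse [5] and latent bandits [6] also leave every decision to the learner. Kao, Wei and Subramanian [7] allow a learning follower in tabular problems, with regret polynomial in the number of actions. Abdel Sadek et al. [8] infer the preferences of a no-regret agent. Our notion of safety follows conservative bandits [9], and Theorem 2(b) is the familiar trade-off of [9, 10].

Several tools are adapted from earlier work. Diversity is a form of the star number from active learning [11, 12], and our central types are modelled on Tukey depth [13]. Claim 3 below is a variance-sensitive version of the eluder argument [14]. The packing step in Theorem 3 follows Minty [15] and Dudley [16]. The main new ingredient is Claim 4, an induction over scales that turns lost payoff into evidence against many types, wherever in the episode their disagreements with the user occur.

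## 2 A Model of User Interaction

We use an episodic form of the model in [1]. The task has finite state and action spaces $\mathcal S,\mathcal A$ and a start state $s^\circ$. Each state has a height in $\{0,\dots,H\}$, and every transition lowers the height. A state of height $0$ ends the episode and pays $r(s)\in[0,1]$. Rewards collected along the way can be recorded in the state, since no regret bound below depends on $|\mathcal S|$.

There is a finite family $\mathsf{AS}$ of action sets. Each $\alpha\in\mathsf{AS}$ makes a nonempty set $\alpha(s)\subseteq\mathcal A$ available at state $s$. One of them, $\alpha_0$, is the *default*, for example the best static choice for the population.

A type $\tau\in\mathsf{Sk}$ determines a transition kernel $P_\tau(\cdot|s,a)$. The set $\mathsf{Sk}$ may be infinite. Its kernels lie in an affine space of dimension $d\ge1$. The task, action sets and types form the *environment*, which the learner knows.

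Write $P_\tau V(s,a)=\sum_{s'}P_\tau(s'|s,a)V(s')$. Set $V^\alpha_\tau(s)=r(s)$ at terminal states, and elsewhere
$$V^\alpha_\tau(s)\triangleq\max_{a\in\alpha(s)}P_\tau V^\alpha_\tau(s,a),\qquad g^\alpha_\tau(s,a)\triangleq V^\alpha_\tau(s)-P_\tau V^\alpha_\tau(s,a).$$
We call $g^\alpha_\tau(s,a)\ge0$ the *gap* of the choice $a\in\alpha(s)$. The personal optimum is $V^*_\tau\triangleq\max_\alpha V^\alpha_\tau(s^\circ)$.

A user of unknown type $\tau^*$ stays for $T$ episodes. In episode $u$ the learner offers an action set, and then observes the user's states, her actions and her payoff $Y_u$.

The user has *budget* $C$ if the gaps of all her choices, computed for $\tau^*$ and the offered sets, sum to at most $C$ almost surely. Otherwise her strategy is arbitrary. She may randomise, learn, or react to the learner. The rational user of [1] has $C=0$. In general, the expected sum of gaps in an episode is what she loses by not using the offered set optimally.

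For $t\le T$ define
$$\mathrm{Reg}_t\triangleq tV^*_{\tau^*}-\mathbb E\sum_{u\le t}Y_u,\qquad \mathrm{Harm}_t\triangleq tV^{\alpha_0}_{\tau^*}(s^\circ)-\mathbb E\sum_{u\le t}Y_u .$$
Regret measures efficiency and speed, and harm measures safety. Both concern the individual user, and $\mathrm{Harm}_t\le\mathrm{Reg}_t$.

## 3 Choosing Action Sets

We first define diversity and our criterion for selecting an action set. We then give the algorithm and its guarantees. All proofs are in Appendix A.

### 3.1 Diversity and Central Types

A set of types is *$\delta$-diverse* if each member is better than all the others at something. Formally, each member $\tau$ must have a pair $(\alpha,s)$ such that
$$V^\alpha_\tau(s)>V^\alpha_{\tau'}(s)+\delta\quad\text{for every other member }\tau'.$$
The *diversity* $D(\delta)$ is the largest size of a $\delta$-diverse subset of $\mathsf{Sk}$. Define
$$\Gamma(\Delta)\triangleq\sup_{\Delta\le\delta\le1}(\delta+C)\,D(\delta).\tag{1}$$

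The *$\delta$-depth* of a type $\tau$ in a finite set $K\ni\tau$ is
$$\min_{\alpha,s}\big|\{\tau'\in K:\ V^\alpha_{\tau'}(s)\ge V^\alpha_\tau(s)-\delta\}\big|.$$
Fix $J\ge1$, and put $\delta_i=2^{-i}$ and $\Delta=\delta_J$. Let $K_0$ be a nonempty finite set of types. For $i=1,\dots,J$, obtain $K_i$ by deleting from $K_{i-1}$ the $\lfloor|K_0|/(J+1)\rfloor$ types of smallest $\delta_i$-depth in $K_{i-1}$. The set $K_J$ is nonempty, and we call its members *central* in $K_0$.

### 3.2 Learning Algorithm

Algorithm 1, Central Adaptation with Surviving Types (CAST), works with a finite set $\Theta\subseteq\mathsf{Sk}$. Give differences of kernels the norm $\|x\|=\max_{s,a}\frac12\sum_{s'}|x(s'|s,a)|$. Let $\Theta$ be a maximal $\zeta$-separated subset of $\mathsf{Sk}$, where $\zeta=\Delta/(2H^2T^2)$. Then $n\triangleq|\Theta|\le(3/\zeta)^d$. Put $\bar C=C+\Delta$ and $\lambda=\log(3nHT)$.

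Let $L(\tau)$ be the likelihood of the transitions observed so far. Let $G(\tau)$ be the sum of the gaps of the observed choices, computed for $\tau$. After every action and every transition, the algorithm permanently *eliminates* each $\tau\in\Theta$ with
$$G(\tau)>\bar C\qquad\text{or}\qquad L(\tau)<e^{-2\lambda}\max_{\tau'\in\Theta}L(\tau').\tag{2}$$

> **Algorithm 1** CAST$(\Delta,C,T)$
>
> Start in phase $j=1$. If no type survives, offer $\alpha_0$ from then on. Otherwise, before each episode:
>
> 1. Let $U$ be the largest $V^*_\tau$ among surviving types.
> 2. If $j<J$ and $\sum_u(Y_u-U+8\delta_j)\ge\lambda/\delta_j$, summing over earlier episodes of phase $j$, increase $j$ by one.
> 3. If $j=J$ and $\sum_u(U-Y_u-5\Delta)\le2\bar C+2\lambda/\Delta$, summing over earlier default episodes, offer $\alpha_0$. This is a *default episode*.
> 4. Otherwise let $v=\delta_j\lfloor U/\delta_j\rfloor$, and let $K_0$ be the set of survivors with $V^*_\tau\ge v$. Offer an optimal action set of a central type of $K_0$. This is a *trial*.

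Ties are broken by a fixed rule. The algorithm does not need to know $D$, and its running time is polynomial in $n$, $T$, $J$ and the size of the task and action sets.

### 3.3 Safety and Speed of the Algorithm

**Theorem 1.** *Let $\iota=\log(2dHT/\Delta)$. There is an absolute constant $c$ such that, in every environment, for every user with budget $C$ and every $t\le T$, CAST satisfies*
$$\mathrm{Harm}_t\le B,\qquad \mathrm{Reg}_t\le B+5\Delta t,\qquad\text{where}\quad B=c\Big(d\iota^4\,\Gamma(\Delta)+\frac{d^2\iota^3}{\Delta}\Big).$$

Thus no user's expected loss relative to the default ever exceeds $B$. After $B/\Delta$ episodes, her expected average payoff is within $6\Delta$ of her optimum.

Dismissing a $\delta$-suboptimal action set from noisy payoffs alone costs about $1/\delta$. The theorem charges only $\delta+C$ for each member of a diverse set, as if a single episode displayed the user's whole policy. The next theorem shows that this charge is unavoidable.

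**Theorem 2.** *(a) Take any environment and any $\delta\in(0,1)$. There is an environment with the same types, dimension at most $d$, height at most $H+1$ and no greater diversity at any scale, with the following property. If a learner has $\mathrm{Reg}_T\le\delta T/8$ for all users with budget $C$, then for some rational user*
$$\mathrm{Harm}_T\ge\tfrac1{16}(\delta+C)\big(D(\delta)-1\big).$$
*This holds even if the learner may change the action set within an episode.*

*(b) For $\Delta\le1/16$ there is an environment with $d=H=1$ in which $\mathrm{Reg}_T\le\Delta T$ for all rational users forces $\mathrm{Harm}_T\ge1/(176\Delta)$ for one of them.*

Scales with $D(\delta)=1$ contribute at most $1+C$ to (1), and at all other scales $D(\delta)-1\ge D(\delta)/2$. Apart from this additive term and the factors in $d$ and $\iota$, both parts of $B$ are therefore necessary. Since harm is at most regret, the same bounds limit speed.

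## 4 Users with $d$ Traits

### 4.1 Setup

Let $P_0,\dots,P_d$ be arbitrary kernels, which we call *archetypes*. In a *blended* environment, $\mathsf{Sk}$ is the probability simplex on $\{0,\dots,d\}$ and $P_\tau=\sum_i\tau_iP_i$. For example, $P_0$ may execute the intended move while $P_1,\dots,P_d$ are different kinds of slip. The traits $\tau_1,\dots,\tau_d$ are then the user's slip rates. The random-direction motor noise in the video game of [1] has this form with $d=1$.

### 4.2 Results

**Theorem 3.** *Every blended environment has $D(\delta)\le(140H/\delta)^{d/2}$ for all $\delta\in(0,1]$. For $H\ge3$ and $\delta\le1/(20d)$, some blended environment has $D(\delta)\ge\big(H/(120d^3\delta)\big)^{d/2}$.*

Below, $\tilde O$ and $\tilde\Theta$ hide constants depending on $d$ and a fixed power of a logarithm.

**Corollary 1.** *Fix $d\ge2$, let $H\ge4$, and put*
$$\Pi(\Delta)=\frac1\Delta+(\Delta+C)\Big(\frac H\Delta\Big)^{d/2}.$$

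*(a) In every blended environment CAST has harm $\tilde O(\Pi(\Delta))$ and regret $5\Delta T+\tilde O(\Pi(\Delta))$. Conversely, there are $c_d,\Delta_d>0$ such that for each $\Delta\le\Delta_d$, in some blended environment, regret at most $\Delta T$ for all users with budget $C$ forces harm at least $c_d\Pi(\Delta)$ for one of them.*

*(b) The minimax regret, in the worst blended environment, is*
$$\tilde\Theta\Big(\min\big\{T,\ \sqrt T+HT^{1-2/d}+C^{2/(d+2)}(HT)^{d/(d+2)}\big\}\Big).$$

For a rational user the exponent of $T$ is $\max\{1/2,\,1-2/d\}$. It equals the exponent under direct control exactly when $d\le4$. A budget of one episode's payoff, $C=1$, already raises the exponent to $d/(d+2)$. A user who learns with $C=\sqrt T$ raises it to $(d+1)/(d+2)$.

## 5 Conclusions

One quantity, $\Gamma$, measures the extra worst-case cost of leaving the controls to the user. It governs safety and speed together, for rational users and for users who learn.

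Some questions remain. The lower bound uses a task built from the given one, so a particular task may be easier than its diversity suggests. CAST needs the family of kernels and a bound on $C$. For a continuum of types, its running time is exponential in $d$.

## A Proofs

The proof of Theorem 1 has five claims. Central types have many near-equals at every scale (Claim 1). The algorithm's tests are reliable (Claim 2), and errors in the dynamics have small total effect (Claim 3). Any remaining shortfall produces evidence against many types (Claim 4), and the total amount of such evidence is bounded (Claim 5).

***Proof of Theorem 1.*** We start with two reductions.

First, choose $\hat\tau\in\Theta$ within distance $\zeta$ of $\tau^*$. Their values differ by at most $H\zeta$, so their total gaps on any history differ by at most $2H^2T\zeta\le\Delta$. Consider a user of type $\hat\tau$ who imitates the given user as long as this is possible within budget $\bar C$, and plays optimally afterwards. The two runs can be coupled to agree except with probability $HT\zeta\le1/T$. Their regrets, and their harms, then differ by at most $2$. So we may assume that $\tau^*\in\Theta$ and that the budget is $\bar C$.

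Second, we condition on the user's private randomness. Her next action is then a function of the history.

Write $P_*=P_{\tau^*}$, $V^*=V^*_{\tau^*}$ and $v_0=V^{\alpha_0}_{\tau^*}(s^\circ)$.

**Claim 1.** *Each $\tau\in K_i$ has $\delta_i$-depth at least $q_i|K_0|$ in $K_{i-1}$, where $q_i=1/(2(J+1)D(\delta_i))$.*

*Proof.* Let $z$ be the depth of $\tau$, and let $E$ be the set of types in $K_{i-1}$ with depth at most $z$. It contains $\tau$ and all the types deleted at stage $i$, so $|E|>|K_0|/(J+1)$.

For each member of $E$, fix a pair $(\alpha,s)$ attaining its depth, and draw an arrow to every other member counted by that pair. Out-degrees are at most $z-1$. Hence every induced subgraph has a vertex with at most $2(z-1)$ neighbours, and greedy selection gives an independent set of size at least $|E|/(2z)$. An independent set is $\delta_i$-diverse, so $|E|\le2zD(\delta_i)$. □

Number the steps of all episodes consecutively. For step $k$ put
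$$\rho_k^2(\tau)=\sum_{s'}\Big(\sqrt{P_\tau(s'|s_k,a_k)}-\sqrt{P_*(s'|s_k,a_k)}\Big)^2 .$$

**Claim 2.** *With probability at least $1-(J+1)/(HT)$, the following hold at all times.*

1. *The type $\tau^*$ survives, and every survivor has $\sum_k\rho_k^2(\tau)\le4\lambda$, summing over completed steps.*
2. *For each $j<J$, $\sum_u(Y_u-V^*-\delta_j)\le\lambda/\delta_j$, summing over completed episodes of phase $j$.*
3. *$\sum_u(v_0-Y_u-\Delta)\le2\bar C+2\lambda/\Delta$, summing over completed default episodes.*

*Proof.* For each $\tau$, the process $\sqrt{L(\tau)/L(\tau^*)}\exp(\frac12\sum_k\rho_k^2(\tau))$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, all $n$ processes stay at most $e^\lambda$, except with probability $ne^{-\lambda}\le1/(HT)$. In that case $L(\tau)\le e^{2\lambda}L(\tau^*)$ for all $\tau$. Also $G(\tau^*)\le\bar C$, so $\tau^*$ survives. A survivor has $L(\tau)\ge e^{-2\lambda}L(\tau^*)$, which gives item 1.

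Suppose adapted variables $\xi_u$ have conditional mean at most $0$ and range in an interval of length $w$. By Hoeffding's lemma and Ville's inequality, all partial sums of $\xi_u-\delta$ are at most $w^2\lambda/(8\delta)$, except with probability $e^{-\lambda}$. Taking $\xi_u=Y_u-V^*$ gives item 2.

For item 3, let $\gamma_u$ be the user's total gap in default episode $u$. Within the episode, $V^{\alpha_0}_{\tau^*}(s)$ plus the accumulated gap is a martingale starting at $v_0$. Stop it just before the accumulated gap would exceed $1$. The stopped value is at most $Y_u+2\min(\gamma_u,1)$. So we may take $\xi_u=v_0-Y_u-2\min(\gamma_u,1)$ with $w=3$, and use $\sum_u\gamma_u\le\bar C$. □

Define the *estimation error* at step $k$ by
$$b_k\triangleq\max_{\tau,V}\Big\{2(P_\tau-P_*)V(s_k,a_k)-\Delta\operatorname{Var}_{P_*(\cdot|s_k,a_k)}(V)\Big\}.$$
Here $\tau$ ranges over the survivors just before the step, and $V$ over functions $\mathcal S\to[0,1]$. Put $b_k=0$ if there is no survivor. Then $0\le b_k\le2$.

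**Claim 3.** $\mathbb E\sum_kb_k=O(d\lambda\iota^2/\Delta)$.

*Proof.* Failure of Claim 2 contributes at most $2(J+1)$, so assume its item 1. Let $(\tau_k,V_k)$ attain $b_k$. Put $x_k=P_{\tau_k}-P_*$, and define the linear functional $\phi_k(x)=\sum_{s'}x(s'|s_k,a_k)V_k(s')$. With $e_k=\phi_k(x_k)\le1$, we have $b_k\le2e_k$ and $\operatorname{Var}(V_k)\le2e_k/\Delta$.

Fix $\epsilon\le1/2$ and consider only steps with $e_k\in(\epsilon,2\epsilon]$. Take two such steps $k<i$, and write $\rho=\rho_k(\tau_i)$. Centre $V_k$ at its mean under $P_*$, and use $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q(\sqrt p-\sqrt q)$. Cauchy–Schwarz gives
$$|\phi_k(x_i)|\le\rho^2+2\rho\sqrt{\operatorname{Var}(V_k)}\le\rho^2+4\rho\sqrt{\epsilon/\Delta}.$$
Treating the cases $\rho^2\ge\epsilon$ and $\rho^2<\epsilon$ separately, we get $\min(\phi_k(x_i)^2,\epsilon^2)\le25\epsilon\rho^2/\Delta$. Therefore
$$\sum_{k<i}\min(\phi_k(x_i)^2,\epsilon^2)\le N\epsilon^2,\qquad N=\frac{100\lambda}{\epsilon\Delta}.$$
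So we can place the steps, in order, into $\lfloor N\rfloor+1$ bins, with each step $i$ entering a bin whose earlier members satisfy $\sum_k\phi_k(x_i)^2<\epsilon^2$.

All $x_k$ and $\phi_k$ have norm at most $1$. In an Auerbach basis for the span of the kernel differences, their coordinates lie in $[-1,1]$, so their squared Euclidean lengths are at most $d$. When $i$ enters a bin, let $\Lambda=(\epsilon^2/d)I+\sum_k\phi_k\phi_k^\top$, summing over the earlier members. Then $x_i^\top\Lambda x_i<2\epsilon^2$ and $\phi_i(x_i)>\epsilon$, so $\phi_i^\top\Lambda^{-1}\phi_i>1/2$. Adding $i$ thus multiplies $\det\Lambda$ by more than $3/2$. Bounding the determinant by the trace, a bin of size $m$ has $(3/2)^m\le(1+md/\epsilon^2)^d$. Hence $m=O(d\log(2d/\epsilon))$.

Each of these steps has $b_k\le4\epsilon$, so together they contribute $O(d\lambda\log(2d/\epsilon)/\Delta)$. Sum over dyadic $\epsilon\ge1/(2HT)$. The remaining steps contribute $O(1)$. □

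For a trial $u$ and $\tau\in K_0$, put $\ell_u(\tau)=1$ if $\tau$ is eliminated during the trial. Otherwise let $\ell_u(\tau)$ be the increase of $G(\tau)$ during the trial, divided by $\bar C$. Let $\ell_u\in[0,1]$ be the average of $\ell_u(\tau)$ over $K_0$. Put
$$Z_u\triangleq24J^2\,\Gamma(\Delta)\,\ell_u+\sum_{k\text{ in episode }u}b_k .$$
Write $\mathbb E_u$ for expectation given the history before episode $u$, and $U_u$ for the value of $U$ at that time.

**Claim 4.** *In every trial $u$ of phase $j$, $\ U_u-\mathbb E_uY_u\le4\delta_j+\mathbb E_uZ_u$.*

*Proof.* Let $\alpha$ be the offered set. Let $\psi(y)=y+\Delta y^2$, which is increasing and $2$-Lipschitz on $[0,1]$. For a history $h$ within the trial, ending at state $s_h$, define
$$X_h(\tau)=\psi\big(V^\alpha_\tau(s_h)\big)-\mathbb E\Big[\psi(Y_u)+\sum_kb_k\,\Big|\,h\Big],\qquad R_h=\mathbb E[\ell_u\mid h],$$
where the sum is over the remaining steps of the trial. Then $X_h(\tau)\le2$, and $X_h(\tau)=0$ if $h$ is terminal. The process $R_h$ is a nonnegative martingale.

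Suppose that $\tau$ survives at a nonterminal $h$, and let step $k$ be the next step. Write $V=V^\alpha_\tau$ and $g=g^\alpha_\tau(s_k,a_k)$, and omit the argument $(s_k,a_k)$. We have $V(s_h)=g+P_\tau V$ and $\psi(P_*V)=P_*\psi(V)-\Delta\operatorname{Var}_{P_*}(V)$. Hence
$$\psi(V(s_h))\le2g+\psi(P_*V)+2\max\{0,(P_\tau-P_*)V\}\le2g+b_k+P_*\psi(V).$$
If $h'$ denotes the next history, this says
$$X_h(\tau)\le2g+\mathbb E[X_{h'}(\tau)\mid h].\tag{3}$$

Put $A_0=0$ and $A_i=A_{i-1}+2(\bar C+\delta_{i-1})/q_i$. We show by induction on $i$ that
$$X_h(\tau)\le2\delta_i+A_iR_h\qquad\text{for every }\tau\in K_i\text{ and every }h.\tag{4}$$
The case $i=0$ holds because $\delta_0=1$.

Let $i\ge1$, and fix $\tau\in K_i$ and $h$. By Claim 1, at least $q_i|K_0|$ types $\tau'\in K_{i-1}$ have $V^\alpha_{\tau'}(s_h)\ge V^\alpha_\tau(s_h)-\delta_i$. By averaging, one of them satisfies both
$$\mathbb E[\ell_u(\tau')\mid h]\le R_h/q_i\qquad\text{and}\qquad X_h(\tau)\le X_h(\tau')+2\delta_i.\tag{5}$$

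Follow the trial from $h$. Stop at the first history $\sigma$, possibly $h$ itself, at which the episode has ended, or $\tau'$ has been eliminated, or the user's next action would eliminate $\tau'$. This is a stopping time because the user is deterministic.

The gaps of $\tau'$ between $h$ and $\sigma$ sum to at most $\bar C\ell_u(\tau')$. If $\sigma$ is nonterminal then $\ell_u(\tau')=1$. Apply (3) up to $\sigma$, and the induction hypothesis at $\sigma$:
$$\begin{aligned}X_h(\tau')&\le2\bar C\,\mathbb E[\ell_u(\tau')\mid h]+\mathbb E\big[(2\delta_{i-1}+A_{i-1}R_\sigma)\,\mathbf 1\{\sigma\text{ nonterminal}\}\mid h\big]\\&\le2(\bar C+\delta_{i-1})\,\mathbb E[\ell_u(\tau')\mid h]+A_{i-1}R_h .\end{aligned}$$
Together with (5), this proves (4).

Since $\bar C+\delta_{i-1}\le3(C+\delta_i)$, we have $A_J\le12J(J+1)\Gamma(\Delta)\le24J^2\Gamma(\Delta)$. Apply (4) with $i=J$ to the chosen central type $\tau$ at the start of the trial. It has $V^\alpha_\tau(s^\circ)=V^*_\tau\ge U_u-\delta_j$. Using $y\le\psi(y)\le y+\Delta$, we obtain $U_u-\mathbb E_uY_u\le\delta_j+3\Delta+\mathbb E_uZ_u$. □

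Call an episode *good* if no statement of Claim 2 has failed before it begins. The good episodes form an initial segment, and $U_u\ge V^*$ in each of them.

**Claim 5.** *The sum of $\ell_u$ over good trials is at most $19J(2\log(2n)+1)$.*

*Proof.* Suppose phase $j+1$ starts with a good episode. Line 2 of the algorithm and item 2 of Claim 2 give $U\le V^*+9\delta_j=V^*+18\delta_{j+1}$. Since $U$ never increases, $v$ takes at most $19$ values in the good trials of that phase. In phase $1$ it takes at most three.

Fix a pair $(j,v)$. Let $\Phi$ be the sum of $2-G(\tau)/\bar C$ over survivors with $V^*_\tau\ge v$. Each summand lies in $[1,2]$, and $\Phi$ never increases. A trial using this pair lowers $\Phi$ by at least $|K_0|\ell_u\ge\Phi\ell_u/2$. Before each such trial, $1\le\Phi\le2n$. So the values $\ell_u$ of all but the last such trial sum to at most $2\log(2n)$. □

We have $\lambda=O(d\iota)$ and $J=O(\iota)$. Claims 3 and 5 therefore give
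$$\mathbb E\sum_{\text{good trials}}Z_u=O\big(d\iota^4\Gamma(\Delta)+d^2\iota^3/\Delta\big).\tag{6}$$
Now split the first $t$ episodes into four classes. The class of an episode is determined before it is played.

*Episodes that are not good.* By Claim 2, they contribute at most $J+1$ to regret and to harm.

*Good episodes of a phase $j<J$.* Let $m$ be their number, and let $S=\sum_u(U_u-Y_u)$ over them. If $m\ge2$, the test in line 2 failed before the last one. As $U$ never increases, this gives
$$S\ge8\delta_jm-\lambda/\delta_j-5,$$
which also holds trivially for $m\le1$. Claim 4 gives $\mathbb ES\le4\delta_j\mathbb Em+\mathbb E\sum_uZ_u$. Eliminating $\mathbb Em$ yields
$$\mathbb ES\le2\,\mathbb E\sum_uZ_u+\lambda/\delta_j+5 .$$
Since $U_u\ge V^*\ge v_0$, this bounds both the regret and the harm of the phase.

*Good trials of phase $J$.* The test in line 3 failed, so item 3 of Claim 2 gives $U_u>v_0+4\Delta$. By Claim 4, each such trial has conditional expected harm at most $\mathbb E_uZ_u$, and conditional expected regret at most $4\Delta+\mathbb E_uZ_u$.

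*Good default episodes.* Their harm is the user's expected total gap in them, which is at most $\bar C$. The test in line 3 passed before the last of them, so $\sum_u(V^*-Y_u-5\Delta)\le2\bar C+2\lambda/\Delta+1$ over these episodes.

Add the four contributions. Using (6), $\sum_{j<J}1/\delta_j<1/\Delta$ and $\Gamma(\Delta)\ge1+C$, we obtain the theorem. □

***Proof of Theorem 2.*** (a) Let $\tau^0,\dots,\tau^M$ be $\delta$-diverse, with $M=D(\delta)-1$. Let $(\beta_i,s_i)$ be the pair that belongs to $\tau^i$, and put $w_i=V^{\beta_i}_{\tau^i}(s_i)$.

For each $i\ge1$ make a separate copy of the task, in which all the new action sets offer the actions of $\beta_i$. Add a new start state. There the default $\alpha_0$ offers a single action, which pays $\frac12-\frac\delta4$. The set $\alpha_i$, for $1\le i\le M$, offers two actions:

- *Decline* pays $\frac12-\frac\delta2$.
- *Try* pays $1-w_i$ with probability $\frac12$, and otherwise leads to $s_i$ in copy $i$.

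The new kernels are affine in the old ones. As a function of the type, each new value $V^\alpha_\tau(s)$ is a nondecreasing $1$-Lipschitz function of an old value. So neither dimension nor diversity increases. Changing the action set after the first step has no effect.

Under $\alpha_i$, trying is worth $\frac12$ to $\tau^i$, and less than $\frac12-\frac\delta2$ to every other $\tau^k$. A rational user of type $\tau^0$ therefore always declines. If $n_i$ is the number of offers of $\alpha_i$, her harm is $\frac\delta4\sum_{i\ge1}\mathbb E_0n_i$.

Let $N=\lfloor2C/\delta\rfloor+1$, so that $N\ge(\delta+C)/(2\delta)$. Consider a user of type $\tau^i$ who declines the first $N-1$ offers of $\alpha_i$ and otherwise plays optimally. She has budget $C$. Until the $N$th offer of $\alpha_i$, she generates the same observations as the user of type $\tau^0$.

Her optimum is $\frac12$. Every episode in which she does not try falls short of it by at least $\delta/4$, and the other episodes have conditional mean $\frac12$. Her regret is thus at least $\frac{\delta T}4\Pr_0(n_i<N)$. The hypothesis gives $\Pr_0(n_i\ge N)\ge\frac12$ for every $i\ge1$. The harm to $\tau^0$ is therefore at least $\delta MN/8\ge(\delta+C)M/16$.

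(b) Let $\epsilon=4\Delta$. The default pays $\frac12$. A second set has one action, which pays $1$ with probability $p$ and $0$ otherwise. The types are $p=\frac12\pm\epsilon$. Let $m$ count the offers of the second set.

The regret bound forces $\mathbb E_+m\ge3T/4$ and $\mathbb E_-m\le T/4$. The laws of the two runs are then at total variation distance at least $\frac12$. By Pinsker's inequality, their KL divergence is at least $\frac12$. By the chain rule it is at most $22\epsilon^2\,\mathbb E_-m$. So the harm $\epsilon\,\mathbb E_-m$ is at least $1/(44\epsilon)$. □

***Proof of Theorem 3.*** *Upper bound.* Write $\tau_i=x_i^2$, with $x$ a nonnegative unit vector. Use stereographic coordinates
$$x(u)=\frac{(1-|u|^2,\ 2u)}{1+|u|^2},\qquad u\in\mathbb R^d,$$
in which every type has $|u|\le1$. Up to a translation, $x$ is twice the inversion $p\mapsto p/|p|^2$ applied to $p=(1,u)$. Along a unit-speed line, the first two derivatives of inversion have lengths $|p|^{-2}$ and $2|p|^{-3}$. Hence $|x'|\le2$ and $|x''|\le4$.

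Fix a policy and an initial state, and let $f(u)$ be the value of the policy. Each step draws an archetype independently from $\tau$. So $f=\sum F(i_1,\dots,i_H)\tau_{i_1}\cdots\tau_{i_H}$ for some $F$ with values in $[0,1]$. Equivalently,
$$f=\tfrac12+\langle\Psi,W\Psi\rangle,\qquad\Psi=x^{\otimes H},$$
where $W$ is diagonal with norm at most $\frac12$.

Since $x'\perp x$, tensor products of copies of $x$ and $x'$ are orthogonal when $x'$ occupies different sets of positions. It follows that
$$|\Psi'|^2=H|x'|^2\le4H,\qquad|\Psi''|\le H|x''|+\sqrt{2H(H-1)}\,|x'|^2\le10H .$$
Thus $|f'|\le2\sqrt H$ and $|f''|\le|\Psi'|^2+|\Psi''|\le\kappa$ along every unit-speed line, where $\kappa=14H$.

Let $u_1,\dots,u_m$ be the coordinates of a $\delta$-diverse set. For member $i$, take its pair $(\alpha,s)$ and a policy within $\alpha$ that is optimal for it. Let $f_i$ be the value of that policy from $s$, and let $z_i=\nabla f_i(u_i)$. The same policy is available to every other member $k$, so $f_i(u_k)<f_i(u_i)-\delta$. Taylor's theorem gives
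$$\langle z_i,u_i-u_k\rangle+\tfrac\kappa2|u_i-u_k|^2>\delta .$$
Add the same inequality with $i$ and $k$ exchanged. The points $y_i=z_i+2\kappa u_i$ then satisfy
$$|y_i-y_k|^2\ge4\kappa\big(\langle z_i-z_k,u_i-u_k\rangle+\kappa|u_i-u_k|^2\big)>8\kappa\delta .$$
They lie in a ball of radius $3\kappa$ in $\mathbb R^d$. Comparing volumes gives $m\le(1+6\kappa/\sqrt{8\kappa\delta})^d\le(10\kappa/\delta)^{d/2}$.

*Lower bound.* Let $\nu$ be the largest odd integer with $2\nu+1\le H$, so that $\nu\ge H/6$. Let $\mu(y)$ be the mean of the majority of $\nu$ independent signs, each of mean $y$. The function $\mu$ is odd and increasing. For $\nu y^2\le1$,
$$\mu'(y)=\nu\binom{\nu-1}{(\nu-1)/2}2^{-(\nu-1)}(1-y^2)^{(\nu-1)/2}\ge\frac{\sqrt\nu}3 .$$

Put $\eta=\sqrt{20d\delta/\nu}$, so that $\nu\eta^2\le1$. Consider the types $\theta$ with $\theta_1,\dots,\theta_d\in\eta\mathbb Z\cap[0,1/d]$. There are at least $(d\eta)^{-d}\ge(H/(120d^3\delta))^{d/2}$ of them.

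Give each $\theta$ an action set that runs the following test, which involves no choices. Draw $k\in\{1,\dots,d\}$ uniformly. Then generate $2\nu$ signs, one per step, where archetype $i$ produces a sign of mean $\mathbf 1\{i=k\}-\theta_k$. Pay $1$ if the majorities of the two halves disagree, and $0$ otherwise. The value of this test for type $\tau$ is
$$\frac12-\frac1{2d}\sum_{k=1}^d\mu(\tau_k-\theta_k)^2 .$$
It equals $\frac12$ at $\tau=\theta$. At every other grid point it is at most $\frac12-\nu\eta^2/(18d)<\frac12-\delta$. So the grid is $\delta$-diverse. □

***Proof of Corollary 1.*** (a) For $d\ge2$, the function $(\delta+C)\delta^{-d/2}$ is nonincreasing. Theorem 3 therefore gives $\Gamma(\Delta)\le(\Delta+C)(140H/\Delta)^{d/2}$, and Theorem 1 gives the upper bounds.

For the converse, take the environment of Theorem 3 with height $H-1$ and $\delta=8\Delta$. Choose $\Delta_d$ small enough that the theorem applies and yields $D(\delta)\ge2$. Apply Theorem 2(a), whose construction preserves blendedness. This gives the second term of $\Pi$, up to a constant depending on $d$. Theorem 2(b) gives the first term, since its types belong to a blended environment with $p=\tau_1$. Use whichever environment gives the larger bound.

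(b) Let $\Delta^*$ be the largest of
$$T^{-1/2},\qquad HT^{-2/d},\qquad(C/T)^{2/(d+2)}H^{d/(d+2)} .$$
Then $\Pi(\Delta)\le3\Delta T$ for $\Delta\ge\Delta^*$, and $\Pi(\Delta)\ge\Delta T$ for $\Delta\le\Delta^*$.

If $\Delta^*\le1/4$, run CAST with a power of two in $[\Delta^*,2\Delta^*]$ to obtain regret $\tilde O(\Delta^*T)$. Otherwise use the trivial bound $T$.

For the lower bound, apply part (a) with $\Delta=\min(\Delta^*,\Delta_d)$. Since harm is at most regret, every learner has regret at least $\min\{\Delta T,c_d\Pi(\Delta)\}\ge\min(1,c_d)\,\Delta T$ for some user. □

### A.1 Discussion of the Elimination Rule

The first test in (2) has no counterpart in the algorithm BEAT of [1], whose posterior uses transitions only. The following example shows what is lost without it.

There are two equally likely types. One action set pays $0.5$. The other offers an easy move paying $0.4$, and a hard move paying $1$ to the skilled type and $0$ to the unskilled type. A rational unskilled user always takes the easy move, so the two likelihoods remain equal. The posterior mean value of the second set stays at $0.7$, and BEAT offers it whenever it is not exploring. Her regret per episode tends to $0.1$.

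These types violate the hypothesis of Theorem 1 in [1], although they need different action sets. Under (2), each easy move adds $0.6$ to the total gap of the skilled type, which is eliminated after $\lfloor\bar C/0.6\rfloor+1$ offers.
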